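# Mortal Bandits with Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mortal bandit problem, arms are continually born and die. We study this problem with no statistical assumption on the rewards, and measure regret against the best ranking of the arms in hindsight. For $N$ arms in total, at most $k$ alive at once, and $T$ rounds, the best known guarantee has order $\sqrt{kNT}$ up to logarithms. This is a factor $\sqrt k$ above the rate for arms with fixed means.

We remove this factor under two assumptions: lifetimes are drawn independently from distributions announced at birth, and the adversary sees neither future deaths nor the learner's pulls. The distributions are otherwise arbitrary. Our algorithm runs in polynomial time and has regret $O(\sqrt{NT}\log^9(kT))$, which is minimax optimal up to the logarithm. With $k$ live arms and geometric lifetimes of mean $L$, where $2\le k\le L$, the optimal regret per round is therefore $\tilde\Theta(\sqrt{k/L})$, as it is for worst-case fixed means. Both restrictions on the adversary are needed: for $L\ge k^2$, lifting either one raises the regret per round to $\Omega(k/\sqrt L)$.

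## 1 Introduction

An ad server chooses from a pool that never settles, because campaigns start and expire all the time. Chakrabarti, Kumar, Radlinski and Upfal [5] introduced *mortal bandits* to capture this. In their *timed death* model there are $k$ live arms, and after each round each arm is replaced with probability $1/L$. They assume that an arm keeps one expected payoff for life, drawn from a known stationary distribution.

The events that end campaigns, such as seasons and news, also move click rates. One would therefore like a guarantee for arbitrary rewards. Adversarial bandit algorithms [1] provide one, but it was already noted in [5] that their bounds are weak in this setting.

The weakness can be quantified. The standard generalization of "the best live arm" is the best *ranking* of the arms in hindsight, which in every round pulls its highest live arm [10]. A ranking can change arms at every birth or death. It can hop between arms that happen to die soon, or leave an old arm for a short-lived newcomer and then return. Algorithms for switching comparators pay for a new search among $k$ arms at each change. Under timed death their regret per round is $\tilde O(k/\sqrt L)$, which says nothing until arms live for $k^2$ rounds. With fixed means, about $k$ rounds suffice.

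We show that this loss can be avoided. Suppose that lifetimes are independent with announced distributions, and that the adversary sees past deaths but not future deaths or the learner's pulls. Then regret $\tilde O(\sqrt{NT})$ is achievable in polynomial time (Theorem 2). Up to logarithms, this is the cost of competing with one fixed arm out of $N$ immortal ones. The result covers known expiry dates, geometric lifetimes, heavy tails, and any mixture of these.

For timed death, with $k\ge2$, we obtain the following minimax rates.

| The rewards may depend on | Range | Regret per round |
|---|---|---|
| a fixed mean for each arm | $L\ge k$ | $\tilde\Theta(\sqrt{k/L})$ |
| time and past deaths, arbitrarily | $L\ge k$ | $\tilde\Theta(\sqrt{k/L})$ |
| these and future deaths | $L\ge k^2$ | $\tilde\Theta(k/\sqrt L)$ |
| time, past deaths and past pulls | $L\ge k^2$ | $\tilde\Theta(k/\sqrt L)$ |

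The main contribution is the upper bound in the second row. The last row shows that no analysis which also holds against a fully adaptive adversary can prove it.

The proof has two parts. First, we give a procedure for a short phase with a fixed pool. The procedure may miss a good arm, but the more it loses to that arm, the more likely it is to name the arm afterwards. Second, we replace the hindsight ranking by a randomized *ghost* comparator that has essentially the same expected reward but does not look ahead. On each time scale the ghost uses few arms, and the learner can shortlist them from the lifetime distributions alone.

## 2 Modeling mortality with adversarial rewards

Round $t=1,\dots,T$ proceeds as follows.

1. The adversary adds new arms to the pool and announces a lifetime distribution on $\{1,2,\dots,\infty\}$ for each. The lifetime is drawn from this distribution, independently of everything else, and is hidden from both parties.
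2. The adversary fixes a reward $r_t(a)\in[0,1]$ for every live arm $a$.
3. The learner pulls a live arm $A_t$ and observes only $r_t(A_t)$.
4. Arms whose lifetime is over die, and both parties see this.

The adversary may randomize and may react to all earlier deaths, but it does not see the pulls. We call it *oblivious*. In every round the pool has between $1$ and $k$ arms, and the expected total number of arms is at most $N$. The learner knows $k$, $N$ and $T$.

A *ranking* $\pi$ is a total order on the arms that appear in the game. Let $\pi_t$ be its highest arm alive in round $t$. The regret is
$$\mathrm{Reg}=E\Big[\max_\pi\sum_{t=1}^T r_t(\pi_t)-\sum_{t=1}^T r_t(A_t)\Big].$$
The maximum is inside the expectation, so the ranking is chosen with knowledge of all rewards and all deaths. If arms have fixed means, ranking them by mean selects the best live arm. Hence $\mathrm{Reg}$ is at least the regret studied in [5].

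Two cases are of particular interest. With *known expiry*, every lifetime distribution is a point mass. With *timed death*, there are $k$ slots, lifetimes are geometric with mean $L$, and a dead arm is replaced in its slot before the next round. We do not treat the budgeted death model of [5], in which pulls cause deaths.

## 3 Related work

Ranking regret was introduced for sleeping bandits by Kleinberg, Niculescu-Mizil and Sharma [10]. Their bounds are $\tilde O(\sqrt{NT})$ for fixed means and, by an exponential-time algorithm, $\tilde O(N\sqrt T)$ for adversarial rewards. There is evidence that the general adversarial problem is computationally hard [8]. For mortal arms a ranking switches only at births and deaths, so the tracking algorithms of [1, 12] give $\tilde O(\sqrt{kNT})$ efficiently. To our knowledge this was the best bound for our model, under both timed death and known expiry.

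Closest to our question is the work of Shayestehmanesh, Azami and Mehta [17] on dying experts, with full information and no births. There, knowing the order of deaths saves only a logarithmic factor. They ask about bandit feedback and about regimes between known and unknown order. Tracà, Rudin and Yan [18] use known or estimated lifetimes for arms with fixed means. Availability that is drawn afresh in every round is treated in [15, 16], and regret against a single arm over its waking rounds in [13]. Qian and Wei [14] and Zhang [19] use obliviousness to obtain static and switching guarantees simultaneously. For $S$ switches their bounds still have order $\sqrt{kST}$.

We build on several known ideas. These are implicit exploration [12], separate learning rates for separate experts [6], unequal regret allowances for arms [11], and randomly launched tests at many scales [2]. Reusing past winners goes back to Bousquet and Warmuth [4], and was studied for sparse bandits in [20]. Our dyadic windows follow the practice of dynamic data structures [3]. The ghost comparator uses correlated sampling [9], and is related in spirit to the couplings of smoothed online learning [7].

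## 4 Lower bounds on mortal regret

We first determine what cannot be achieved under timed death. Parts (a) and (b) below are routine adaptations of the lower bound in [1].

**Theorem 1.** *Consider timed death with $2\le k\le L$, and let $T$ be sufficiently large in terms of $k$ and $L$. There is an absolute constant $c>0$ such that, for every algorithm:*

*(a) an oblivious adversary using Bernoulli arms with fixed means can force $\mathrm{Reg}\ge cT\sqrt{k/L}$;*

*(b) if $L\ge k^2$, an adversary that sees the lifetimes but not the pulls can force $\mathrm{Reg}\ge cTk/\sqrt L$;*

*(c) if $L\ge k^2$, an adversary that sees past pulls but not future deaths can force $\mathrm{Reg}\ge cTk/\sqrt L$.*

*Proof.* In each part, time is divided into blocks of $n$ rounds.

For (a) and (b), put $g=\frac18\sqrt{k/n}$, which will be at most $1/4$. Consider $n'\le n$ rounds with law $P_0$. Let $P_i$ arise from $P_0$ by changing some rewards of slot $i$ from fair coins to Bernoulli$(\frac12+g)$ variables. If $n_i$ counts the pulls of slot $i$, then $\mathrm{KL}(P_0\|P_i)\le4g^2E_0[n_i]$. Pinsker's and Jensen's inequalities give
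$$\frac1k\sum_iE_i[n_i]\le\frac{n'}k+n'\sqrt{2g^2n/k}\le0.7n'.\tag{1}$$

(a) Let $n=\lceil20L\rceil$, and pick a uniform slot for each block. Arms born in that slot during that block are *good* and have mean $\frac12+g$ for life. All other arms have mean $\frac12$.

In expectation, the slot holds a good arm for at least $n-L$ rounds of the block. By (1), applied conditionally on the deaths, the learner pulls the block's good arms at most $0.7n$ times in expectation during the block. It pulls them at most $L$ times in expectation afterwards. The regret per block is thus at least $0.2gn$.

(b) Let $n=\lceil L/k\rceil$. Rank the arms by time of death, earliest first, breaking ties at random. Suppose the first death in a block follows its $s$-th round, where $s\le n$. Give the highest-ranked arm Bernoulli$(\frac12+g)$ rewards in these $s$ rounds. All other rewards are fair coins.

Given $s$ and the earlier blocks, the favored slot is uniform. By (1), the block contributes regret at least $0.3gs$. Each value $s\in\{1,\dots,n\}$ has probability at least $\frac{k}{2L}(1-1/L)^L\ge\frac{k}{8L}$. The regret per block is therefore at least $0.3gn/16$, and $g=\Theta(k/\sqrt L)$.

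(c) By (a), we may assume that $k$ exceeds a large constant. Let $n=10\lceil20L/k\rceil$ and $g=\sqrt{k/n}/900=\Theta(k/\sqrt L)$.

Slot $i$ has a uniform sign $\sigma_i\in\{\pm1\}$, redrawn at the start of every block, and pays Bernoulli$(\frac12+g\sigma_i)$ rewards. The adversary computes the posterior mean $M_i$ of $\sigma_i$ given the learner's observations. Whenever $|M_i|>1/10$, it *resets* the slot by redrawing $\sigma_i$. The learner's expected reward is then at most $\frac12+g/10$ in every round.

Between resets, $M_i$ is a martingale that starts at $0$ and moves only when slot $i$ is pulled, by at most $4g$. Summing squared increments bounds the expected number of resets in a block by $1600g^2n\le k/500$. The expected number of deaths in a block is at most $210\le k/500$.

Call an arm *clean* if it starts the block with sign $+1$ and is neither reset nor dead by its end. With probability at least $0.99$, at least $k/3$ signs start positive. With probability at least $0.95$, there are at most $k/12$ resets and deaths. If $k/4$ arms are clean, one of them dies in the first tenth of the next block with probability at least $1-e^{-5}$. So, with probability at least $0.9$, we can select a clean arm that dies this early.

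Put the selected arms at the top of a ranking, in the order of their blocks. In a block that has a selected arm, this ranking pulls it for at least $0.9n$ rounds. In expectation, the conditional means of the ranking's rewards therefore exceed $\frac12$ by at least $(0.9\cdot0.8-0.1)g\ge0.6g$ per round.

It remains to pass from conditional means to rewards. Given the death times, with $d$ deaths in all, rankings induce at most $k^{d+1}$ sequences of arms. By the Azuma–Hoeffding inequality, the expected largest shortfall of rewards below conditional means over these sequences is $O(\sqrt{T(d+1)\ln k})$. Averaged over the deaths this is $O(T\sqrt{k\ln k/L})$, which is below $gT/10$ for large $k$. ∎

## 5 An algorithm for adversarial mortal arms

**Theorem 2.** *In the model of Section 2, with independent lifetimes from announced distributions and an oblivious adversary, the algorithm* MORTALURNS *below runs in time polynomial in $k$ and $T$ and satisfies*
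$$\mathrm{Reg}=O\big(\sqrt{NT}\,\log^9(kT)\big).$$

We may assume $1\le N\le T$ and $kT\ge2$. Set
$$\ell=\lceil T/N\rceil,\qquad\Lambda=\lceil C_0\ln(kT)\rceil,\qquad\varepsilon=\frac1{4\Lambda\sqrt\ell},\qquad\delta=(kT)^{-5},$$
where $C_0$ is a large absolute constant. Each failure probability below is at most $e^{-\Lambda/8}$ times a fixed polynomial in $k,T,\Lambda$, and hence at most $\delta$.

We use two Chernoff bounds. A sum of independent indicators with mean $\mu$ exceeds $2\mu+\Lambda$ with probability at most $e^{-\Lambda}$. It falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

### 5.1 A single phase

A *phase* is a stretch of at most $\ell$ rounds with a fixed pool. Its length need not be known in advance.

The procedure PHASE samples two kinds of *entries* from a distribution $w$ on the pool. *Players* compete for the pulls. *Probes* test whether their arms would have done better than the players, and never influence the players. Entries come in levels $m\in\{1,2,4,\dots,2^{\lceil\log_2\ell\rceil}\}$. Let $R\le\Lambda$ be the number of levels, and note that $\sum_m m\le4\ell$.

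---
**Algorithm** PHASE

**input:** a distribution $w$ on the pool

For each level $m$, create $m\Lambda^2$ players and $m$ probes. Each such entry $i$ has rate $\eta_i=\varepsilon/m$, score $Z_i=0$, and an independent arm $a_i\sim w$.

**in each round:**

1. Let $p_i\propto\eta_ie^{Z_i}$ be a distribution on the players, and set $q_i=p_i/2$. For a probe of level $m$, set $q_i=\min(1,e^{Z_i-\Lambda})/(2Rm)$.
2. Draw a player from $p$ and toss a fair coin.
   - On heads, *use* this player: pull its arm and observe the reward $r$. Set $\hat g=2r$.
   - On tails, set $\hat g=0$ and use at most one probe, choosing probe $i$ with probability $2q_i$. If none is chosen, pull the drawn player's arm and ignore the result; no entry counts as used.
3. For every entry, set
$$\tilde r_i=1-\frac{\mathbf 1[i\text{ used}]\,(1-r)}{q_i+\eta_i},\qquad y_i=\eta_i(\tilde r_i-\hat g).$$
4. Update $Z_i\leftarrow\max(0,Z_i+y_i)$ for players, and $Z_i\leftarrow Z_i+y_i$ for probes.

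**at the end:** a probe *passes* if $Z_i\ge12\Lambda$. The *winner* $W$ is the arm of a uniformly random passing probe, if there is one.

---

For an interval $I$ of rounds, write $r(a,I)=\sum_{t\in I}r_t(a)$ and $G(I)=\sum_{t\in I}\hat g_t$. We omit $I$ when it is the whole phase. The *excess* of arm $a$ is
$$X(a)=\max(0,\,r(a)-G).$$

**Lemma 3.** *Fix the length and the rewards of a phase, and let $\beta=208\Lambda^3\sqrt\ell$.*

*(i) The expected reward of* PHASE *is at least $E[G]-3\sqrt\ell$.*

*(ii) Every arm with $w(a)>0$ satisfies*
$$E[X(a)]\le\beta\Big(1+\frac{\Pr(W=a)}{w(a)}\Big).$$

The difficulty in (ii) is to show that few probes pass, although the rewards may fluctuate arbitrarily. This rests on a combinatorial fact.

Fix $c\ge1$ and a nonempty list $S$ of arms. For a suffix $I$ of the phase, let $V_S(I)$ be the maximum of $\sum_j(r(b_j,I_j)-c)$. The maximum is over all partitions of $I$ into consecutive, possibly empty, intervals $I_j$, and all choices of $b_j\in S$. Say that $a$ *beats* $S$ if $r(a,I)>V_S(I)+3c$ for some suffix $I$. An arm that beats $S$ also beats every nonempty sublist of $S$.

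**Lemma 4.** *In a list of at least two arms, at most $1+\log_2(1+\ell)$ members beat the rest of the list.*

*Proof.* Let $a_1,\dots,a_h$ be such members, ordered by increasing length of their witnessing suffixes. Write the suffix of $a_i$ as a disjoint union $I_i\cup\dots\cup I_1$, where $I_i$ is the part outside the suffix of $a_{i-1}$. Define
$$d(i,j)=r(a_j,I_j)-r(a_i,I_j)-c\quad(j<i),\qquad f_i=c+\sum_{j<i}d(i,j).$$
For $i<i'$, compare $a_i$ with the path that uses $a_{i'}$ on $I_i$ and $a_j$ on $I_j$ for each $j<i$. This gives
$$\sum_{j\le i}r(a_i,I_j)>r(a_{i'},I_i)-c+\sum_{j<i}\big(r(a_j,I_j)-c\big)+3c,$$
which rearranges to $d(i',i)>f_i$. Hence $f_{i'}\ge c+\sum_{i<i'}f_i$, and so $f_h\ge2^{h-1}c$. Since $f_h\le c+\ell$, the claim follows. ∎

*Proof of Lemma 3.* In Steps 1–3 we condition on the arms of all entries.

*Step 1: the estimates.* Let $E_t$ denote expectation given the past, and let $g_t=\sum_ip_ir_t(a_i)=E_t[\hat g_t]$. Fix an entry, drop its index, and write $r$ for the reward of its arm. The entry is used with probability $q$, so
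$$0\le E_t[\tilde r]-r\le\eta/q,\qquad E_t[(1-\tilde r)^2]\le1/q.$$
Since $|1-\hat g|\le1$, we get $E_t[y^2]\le4\eta^2/q$. Also $y\le1$, so $e^y\le1+y+y^2$. Therefore
$$E_t[e^y-1]\le\eta(r-g_t)+5\eta^2/q.\tag{2}$$

As in [12], the inequality $x/(1+x)\le\ln(1+x)$ gives $E_t[e^{\eta(1-\tilde r)}]\le1+\eta(1-r)$, and hence $E_t[e^{\eta(r-\tilde r)}]\le1$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $E_t[e^{\eta(\tilde r-r)}]\le e^{2\eta^2/q}$. Apply Markov's inequality to the resulting supermartingales and take a union bound. With probability at least $1-\delta$, all entries and all intervals $I$ satisfy
$$-\Lambda\le\eta\sum_{t\in I}(\tilde r_t-r_t)\le\Lambda+\sum_{t\in I}\frac{2\eta^2}{q_t}.\tag{3}$$

*Step 2: the players.* There are $n_0\le4\ell\Lambda^2$ players. Summing over them, let $\Phi=\sum_ie^{Z_i}$ and $Q=\sum_i\eta_ie^{Z_i}\le\varepsilon\Phi$. Then $q_i=\eta_ie^{Z_i}/(2Q)$. When we weight (2) by $e^{Z_i}$ and sum, the first terms cancel by the definition of $g_t$. The truncation at zero adds at most $1$ per player. So the next value $\Phi'$ satisfies
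$$E_t[\Phi']-\Phi\le n_0+10Q\sum_i\eta_i\le n_0+10\varepsilon^2\Lambda^3\Phi\le n_0+\frac\Lambda\ell\Phi.$$
Thus $E[\Phi]\le n_0(\ell+1)e^\Lambda$ at all times. With probability at least $1-\delta$, no player's score ever exceeds $2\Lambda$.

Let $\mathcal C$ be the event that this bound and (3) both hold. A player's sum of $y$ over an interval is at most its score at the end of that interval. So on $\mathcal C$, every player $i$ of level $m$ and every interval $I$ satisfy
$$r(a_i,I)-G(I)\le c_m:=3\Lambda m/\varepsilon.\tag{4}$$

*Step 3: the cost of the probes.* Let $\psi(z)=\int_{-\infty}^z\min(1,e^{s-\Lambda})\,ds$. We have $\psi'(z+s)\le\psi'(z)e^s$ for $s\ge0$, and the reverse inequality for $s\le0$. Hence $\psi(z+y)-\psi(z)\le\psi'(z)(e^y-1)$.

For a probe of level $m$ we have $\psi'(Z)=2Rmq$. By (2), the expected change of $\psi(Z)$ in a round is at most $2R\varepsilon\,(q(r-g_t)+5\eta)$. Since $\psi\ge0$ and $\psi(0)=e^{-\Lambda}$,
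$$E\sum_tq_t(g_t-r_t)\le5\eta\ell+e^{-\Lambda}/\varepsilon.$$
Summed over the probes, the left side equals $E[G]$ minus the expected reward. The right side sums to at most $5R\varepsilon\ell+1\le3\sqrt\ell$. This proves (i).

*Step 4: which probes pass.* Let $U_m$ be the set of arms that beat the list of level-$m$ players' arms, with $c=c_m$. Let $\theta_m=13\Lambda m/\varepsilon$. We claim that on $\mathcal C$, a probe of level $m$ with arm $a$ satisfies
$$X(a)\ge\theta_m\ \Longrightarrow\ \text{the probe passes}\ \Longrightarrow\ a\in U_m.\tag{5}$$
The first implication follows from the left side of (3).

For the second, take the last round that the probe starts with a score below $\Lambda$, and let $I$ consist of all later rounds. The score is at most $\Lambda+1$ when $I$ begins. Throughout $I$ we have $q_t=1/(2Rm)$, so $\sum_I2\eta^2/q_t\le4R\varepsilon^2\ell\le1$. The right side of (3) now gives
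$$\eta\,\big(r(a,I)-G(I)\big)\ge12\Lambda-2(\Lambda+1)>9\Lambda.$$
That is, $r(a,I)>G(I)+3c_m$. By (4), $G(I)\ge V_S(I)$ for the list $S$ of level-$m$ players' arms. So $a\in U_m$.

Next we bound $w(U_m)$. Split the level-$m$ players into $\Lambda$ batches of size $m\Lambda$. By Lemma 4 and exchangeability, a fresh arm from $w$ beats a given batch with probability at most
$$\frac{1+\log_2(1+\ell)}{m\Lambda+1}\le\frac1{2m}.$$
So with probability at least $1/2$, the arms that beat this batch have $w$-mass at most $1/m$. The batches are independent, and an arm in $U_m$ beats all of them. Hence the event
$$\mathcal U=\{w(U_m)\le1/m\text{ for every level }m\}$$
has probability at least $1-\delta$.

*Step 5: the winner.* The quantities $G$, $X(a)$ and $U_m$ are determined by the players' arms, the draws from $p$, and the fair coins. These are jointly independent of the probes' arms.

Fix a probe $i$ of level $m$ and condition on $a_i=a$. Count the other probes whose arm lies in the set $U$ of their own level. Given the players' randomness, on $\mathcal U$ this count has mean at most $R$. It is therefore below $2R$ with probability at least $1/2$. If in addition $\mathcal C$ holds and $X(a)\ge\theta_m$, then by (5) probe $i$ is one of at most $2R$ passing probes. So it is selected with conditional probability at least
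$$\frac{\Pr(X(a)\ge\theta_m)-5\delta}{4R}.$$
Summing over all probes gives
$$\sum_m m\Pr(X(a)\ge\theta_m)\le4R\,\frac{\Pr(W=a)}{w(a)}+20\ell\delta.$$

Finally, $X(a)\le\ell$, and the top level has $\theta_m\ge\ell$. Hence
$$X(a)\le\theta_1\Big(1+\sum_m m\,\mathbf 1[X(a)\ge\theta_m]\Big).$$
Since $\theta_1=52\Lambda^2\sqrt\ell$, part (ii) follows. ∎

### 5.2 The changing pool

We now choose the phases and the distributions $w$.

**Inspections.** We view the game as a sequence of *steps*. Each birth and each round is a step. After each round $t<T$, the live arms are *inspected* one at a time in order of birth, and each inspection is also a step. An inspected arm dies with probability equal to its *hazard*: the probability that its life ends now, given that it has lasted so far. This generates the announced lifetimes, and the learner knows the hazards of all future inspections of live arms.

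**Epochs.** An *epoch* ends with any of the following steps:

- a birth or a death;
- a round whose number is a multiple of $\ell$, or the final round;
- an inspection that brings the sum of the hazards in the epoch to at least $1/2$.

A birth or death changes the pool from the next epoch on. Each epoch thus has a fixed pool and at most $\ell$ rounds. We number the epochs from $0$, so the pool of epoch $0$ is empty.

The expected sum of all hazards equals the expected number of deaths, which is at most $N$. The expected number of epochs is therefore at most $2N+(T/\ell+1)+2N\le6N$. There are never more than $3kT$ epochs.

**Windows.** A *window* of size $D\in\{1,2,4,\dots\}$ is a set of epoch numbers $v=\{iD,\dots,(i+1)D-1\}$ with $i\ge1$.

Consider the arms alive when $v$ starts. Such an arm is *young* for $v$ if its first epoch is later than $iD-D$. There are at most $D$ young arms. The *horizon* of $v$ is the first future inspection by which the expected number of deaths among the arms under consideration reaches $4D+\Lambda$. If there is no such inspection, the horizon is the end of the game.

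Let $u_v(a)=1$ if $a$ is young for $v$. Otherwise let $u_v(a)$ be the probability, computed when $v$ starts, that $a$ dies by the horizon. Then
$$\sum_au_v(a)\le5D+\Lambda+1.\tag{6}$$

Each window keeps an urn of balls labeled by arms.

---
**Algorithm** MORTALURNS

**at the start of epoch $n$:**

1. Discard all marks. *Mark* each future inspection of each live arm independently, with probability equal to its hazard. &emsp;[*Simulated deaths*]
2. For each window $v$ that starts now and each live arm $a$, draw an independent $\xi_{v,a}\sim\mathrm{Exp}(1)$. If $\xi_{v,a}\le\Lambda u_v(a)$, call $a$ a *seed* of $v$ and put one ball labeled $a$ in the urn of $v$.

Cut the epoch into phases after each marked inspection.

**for each phase that contains a round:**

3. The *flagged* arm is the arm of the next marked inspection, if there is one. The *sources* are the urns of the windows containing $n$, together with a one-ball urn holding the flagged arm.
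4. Let $w$ be the law of a uniform ball from a uniform source. If the source is empty or the ball's arm is dead, substitute the oldest live arm.
5. Run PHASE$(w)$. If there is a winner $W$, add one ball labeled $W$ to the urn of every window containing $n$.

---

The running time is polynomial in $k$ and $T$, and there are at most $\Lambda$ sources at any time.

From now on, fix the adversary's private randomness. Call the deaths, the marks and the variables $\xi$ the *outer randomness*. Because the adversary is oblivious, the outer randomness determines all births, rewards, phases and seeds. It is also independent of the coins used inside PHASE. So Lemma 3 applies to each phase, given the outer randomness and the earlier phases. We write $X_j(a)$ and $W_j$ for the excess and the winner in phase $j$.

Let $\mathcal S$ be the event that, in every window, the number of seeds plus the number of phases is at most
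$$M_D=12\Lambda(D+\Lambda),$$
where $D$ is the size of the window. The hazards before the last step of an epoch sum to less than $1/2$. So, outside an event of probability $e^{-\Lambda}$, a given epoch has at most $\Lambda+2$ phases. Together with (6) and the Chernoff bound for the seeds, this gives $\Pr(\mathcal S)\ge1-\delta$. The expected total number of phases is at most $9N$.

**Lemma 5.** *Condition on outer randomness in $\mathcal S$. If $a$ is a seed of a window $v$ of size $D$, then*
$$E\sum_jX_j(a)\le2\beta\Lambda^2M_D,$$
*where $j$ ranges over the phases of $v$ in which $a$ is alive.*

*Proof.* Let $n_j\ge1$ be the number of balls labeled $a$ in the urn of $v$ before phase $j$. Then $w_j(a)\ge n_j/(\Lambda M_D)$. Lemma 3(ii) gives
$$E\sum_jX_j(a)\le\beta M_D+\beta\Lambda M_D\,E\sum_j\frac{\mathbf 1[W_j=a]}{n_j}.$$
Each win increases $n_j$ by one, so the last sum is at most $1+\ln M_D\le\Lambda$. ∎

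### 5.3 Removing hindsight

By Lemma 5, we can afford to compete with a few seeds in each window. However, the arms of the best ranking are usually not seeds. Under timed death, for example, a small window seeds only a small fraction of the pool, and the ranking may use whichever arm happens to die. We therefore construct another comparator.

Let arm $a$ be alive in epochs $b,\dots,d$, where $b\ge1$, and $d=\infty$ if $a$ survives the game. For $b\le n\le d$, the *home window* of $(a,n)$ is the largest window that contains $n$ and lies within $[b,d]$. Say that a window $v$ *covers* $a$ if $a$ is young for $v$ or dies by the horizon of $v$.

**Lemma 6.** *With probability at least $1-\delta$, for every epoch $n$ and every arm $a$ alive in it, the home window of $(a,n)$ covers $a$.*

*Proof.* Consider a window of size $D$ whose horizon is not the end of the game. The arms alive at its start have independent remaining lifetimes. With probability at least $1-e^{-\Lambda/8}$, at least $2D$ of them die by the horizon. Suppose this holds for all such windows.

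Let $v$ be the home window of $(a,n)$, and let $D$ be its size. The dyadic interval of size $2D$ that contains $v$ does not lie within $[b,d]$. If $v$ is its right half, then $a$ is young for $v$. If $v$ is its left half, then $a$ dies within $2D$ epochs of the start of $v$. In that case its death is among the first $2D$ from that point on, so it occurs by the horizon. ∎

**Targets.** Let $\mathcal H_n$ be the history of births, rewards and deaths before epoch $n$. It determines the steps that will follow as long as no arm dies, together with their rewards. In particular, it determines the *planned end* $e$: the first of these steps that ends the epoch for a reason other than a death.

The actual last step $\tau_n$ is either $e$ or an inspection $x<e$. Write $h_x$ for the hazard at $x$. Since $\sum_{x<e}h_x<1/2$,
$$\Pr(\tau_n=x\mid\mathcal H_n)\ge h_x/2\quad(x<e),\qquad\Pr(\tau_n=e\mid\mathcal H_n)\ge1/2.\tag{7}$$

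The *targets* of the epoch are $e$ and the marked inspections before $e$. For a round at step $s\le e$, let $x(s)$ be the first target at or after $s$. All rounds of a phase have the same target. If that target precedes $e$, it is an inspection of the flagged arm.

Given $\mathcal H_n$, the marks are independent of the deaths and have the same hazards. Hence
$$\Pr(x(s)=x\mid\mathcal H_n)=\Pr(\tau_n=x\mid\mathcal H_n,\ \tau_n\ge s).\tag{8}$$

**The ghost.** Let $\pi$ be the best ranking in hindsight, with ties broken by a fixed rule. Let $B_{n,v,a}$ be the event that $a$ is the highest arm of $\pi$ in epoch $n$, that $v$ is the home window of $(a,n)$, and that $v$ covers $a$. For fixed $n$ these events are disjoint. Define
$$z_{n,x}(v,a)=\Pr(B_{n,v,a}\mid\mathcal H_n,\ \tau_n=x).$$

In a phase of epoch $n$ with target $x$, the ghost finds the pair $(v,a)$ that minimizes $\xi_{v,a}/z_{n,x}(v,a)$. If this ratio is at most $\Lambda$, the ghost *chooses* the pair and plays $a$ throughout the phase. Otherwise it earns nothing. The ghost is used only in the analysis, so the algorithm never computes $z$.

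**Lemma 7.** *The expected reward of the ghost is at least $E\sum_tr_t(\pi_t)-1$. Whenever the ghost chooses $(v,a)$, the arm $a$ is flagged or is a seed of $v$.*

*Proof.* Fix the deaths and the marks, and let $\zeta=\sum_{v,a}z_{n,x}(v,a)\le1$. If $\zeta>0$, the minimum ratio is exponential with rate $\zeta$ and is independent of the minimizer. So the ghost chooses $(v,a)$ with probability
$$\frac{z_{n,x}(v,a)}{\zeta}\,(1-e^{-\Lambda\zeta})\ge(1-e^{-\Lambda})\,z_{n,x}(v,a).$$

Now condition only on $\mathcal H_n$, and consider a planned round at step $s$. It takes place within the epoch exactly when $\tau_n\ge s$. By (8) and the independence of marks and deaths,
$$E\big[\mathbf 1[\tau_n\ge s]\,z_{n,x(s)}(v,a)\mid\mathcal H_n\big]=\Pr(B_{n,v,a},\ \tau_n\ge s\mid\mathcal H_n).$$
On $\{\tau_n\ge s\}$, the rewards of this round are determined by $\mathcal H_n$. Multiply the identity by the reward of $a$, sum over $v,a,s,n$, and take expectations. By Lemma 6, the right side totals at least $E\sum_tr_t(\pi_t)-\delta T$. The first claim follows, since $(\delta+e^{-\Lambda})T\le1$.

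For the second claim, suppose $a$ is not flagged. It suffices to show that $z_{n,x}(v,a)\le u_v(a)$, for then $\xi_{v,a}\le\Lambda u_v(a)$. This is clear if $a$ is young for $v$. Otherwise $B_{n,v,a}$ requires $a$ to die by the horizon of $v$. The target $x$ is either $e$ or an inspection of another arm. By the independence of lifetimes, conditioning on $\mathcal H_n$ and $\tau_n=x$ tells us only that $a$ has survived some further inspections since $v$ started. This cannot increase the probability that it dies by the horizon. ∎

It remains to show that the ghost uses few arms in each window.

**Lemma 8.** *Let $C_v$ be the set of arms $a$ for which the ghost ever chooses $(v,a)$. Given the history at the start of $v$, we have $E|C_v|\le\Lambda^2$.*

*Proof.* All probabilities are conditional on the history at the start of $v$. For each of the at most $k$ arms alive at that time, let $K_a$ be the event that $a$ is the highest arm of $\pi$ among those alive throughout $v$. These events are disjoint, and $B_{n,v,a}\subseteq K_a$. For $n\in v$, put
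$$Y_n(x)=\Pr(K_a\mid\mathcal H_n,\ \tau_n=x).$$
Let $Y_a^*$ be the maximum of $Y_n(x)$ over the epochs $n\in v$ and their targets $x$. If $a\in C_v$, then $\xi_{v,a}\le\Lambda Y_a^*$. Since $\xi$ is independent of the deaths and the marks,
$$E|C_v|\le\Lambda\sum_aE[Y_a^*].$$

Fix $y>0$. The sequence $Y_n(\tau_n)$ is a martingale with mean $\Pr(K_a)$. Let $\nu$ be the first $n\in v$ with $Y_n(\tau_n)\ge y$, or $\nu=\infty$ if there is none. Doob's inequality gives $\Pr(\nu<\infty)\le\Pr(K_a)/y$.

By (7), given $\mathcal H_n$, the expected number of targets $x$ with $Y_n(x)\ge y$ is at most $2\Pr(Y_n(\tau_n)\ge y\mid\mathcal H_n)$. The event $\{\nu\ge n\}$ is determined by $\mathcal H_n$. So the expected number of such targets in epochs $n\le\nu$ is at most $2\Pr(\nu<\infty)$. If $Y_a^*\ge y$, then either one of these targets exists or $\nu<\infty$. Hence
$$\Pr(Y_a^*\ge y)\le3\Pr(K_a)/y.$$
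Integrating over $y\in[1/k,1]$ gives $E[Y_a^*]\le1/k+3\Pr(K_a)\ln k$. The sum over $a$ is at most $1+3\ln k\le\Lambda$. ∎

*Proof of Theorem 2.* In each phase, the ghost's reward is at most $G$ plus the excess of its arm. If the ghost chooses nothing, we count the excess as zero, which is valid because $G\ge0$. There are at most $9N$ phases in expectation. Lemma 3(i) and Lemma 7 therefore give
$$\mathrm{Reg}\le1+27N\sqrt\ell+E\sum_jX_j(\text{the ghost's arm in phase }j).$$

We bound the last sum in three parts.

- Outside $\mathcal S$, the contribution is at most $\delta T\le1$.
- A flagged arm has $w(a)\ge1/\Lambda$. By Lemma 3(ii), flagged arms contribute at most $9N\beta(1+\Lambda)$.
- In every remaining phase, the ghost chooses a pair $(v,a)$ where $a\in C_v$ is a seed of $v$. The set $C_v$ is determined by the outer randomness. By Lemmas 5 and 8, each window of size $D$ that starts contributes at most $\Lambda^2\cdot2\beta\Lambda^2M_D$ in expectation.

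In expectation, at most $6N/D$ windows of size $D$ start, and there are at most $\Lambda$ sizes. The third part is thus at most
$$\sum_D\frac{6N}D\cdot24\beta\Lambda^5(D+\Lambda)=O(N\beta\Lambda^6).$$
Since $\beta=208\Lambda^3\sqrt\ell$ and $\ell\le2T/N$, the regret is $O(\Lambda^9\sqrt{NT})$. ∎

The model contains the adversarial bandit with $N$ immortal arms, whose minimax regret is $\Omega(\sqrt{NT})$ for $2\le N\le T$ [1]. So Theorem 2 is optimal up to its logarithmic factor. It is also optimal, in the same sense, within the timed death model.

**Corollary 9.** *Consider timed death with $2\le k\le L$ and an oblivious adversary. There is a polynomial-time algorithm that, for all $T\ge L$, satisfies*
$$\mathrm{Reg}/T=O\big(\sqrt{k/L}\,\log^9L\big).$$
*For large $T$, every algorithm has worst-case regret per round $\Omega(\sqrt{k/L})$, even when arms have fixed means.*

*Proof.* Restart MORTALURNS every $\lceil L\rceil$ rounds, padding the last block with zero rewards. Geometric lifetimes are memoryless, so the arms alive at a restart may be treated as newborn. Each block then involves at most $2k$ arms in expectation. Allowing a separate ranking in each block only increases the regret. Apply Theorem 2 to each block with $N=2k$. The lower bound is Theorem 1(a). ∎

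## 6 Conclusions

When lifetimes are independent with known distributions and the adversary is oblivious, the minimax ranking regret of mortal bandits is $\tilde\Theta(\sqrt{NT})$. Under timed death with $2\le k\le L$, arbitrary rewards therefore cost no more than worst-case fixed means, up to logarithms. The extra factor $\sqrt k$ in earlier bounds becomes necessary, for $L\ge k^2$, once rewards can depend on future deaths or on the learner's pulls.

Our result concerns rates. We have not optimized the logarithmic factor or evaluated the algorithm empirically. Correlated lifetimes, lifetime distributions that must be learned, and deaths caused by pulls are not covered by our analysis.
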